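# Cubature by quasi-interpolation with random sampling centers: a characterization of the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the rational quasi-interpolant built on $N$ random sampling centers reproduces integrals of its target function. The answer depends on the shape of the kernel. For uniform centers and a compactly supported $C^2$ target in $d$ variables, the integral of the Gaussian quasi-interpolant attains root mean square error $O(N^{-1/2-2/d})$, the optimal order among all randomized methods. For every other even kernel in a class that includes the compactly supported ones, the best order over small bandwidths $h\ge N^{-1/d}$ is exactly $N^{-1/2-2/(d+1)}$. The loss comes from a three-point interaction that vanishes only for Gaussians, and we compute it in a two-term expansion of the variance. The same interaction governs the underlying convolution operator. With a Gaussian kernel its weak error is of second order for every sampling density bounded above and below. With any other kernel, Hölder exponent $1/3$ of the density is the exact threshold for second order.

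*2020 Mathematics Subject Classification.* 41A25, 41A63, 65C05, 65D32, 62E10.

*Keywords.* Stochastic quasi-interpolation; Monte Carlo integration; positive cubature; superconvergence; characterization of the normal law.

## 1. Introduction

Quasi-interpolation produces an approximant directly from sampled values, without solving a linear system. This makes it attractive when the sampling centers are random and cannot be chosen. Let $\Omega\subset\mathbb R^d$ be a compact convex domain, let $X_1,\dots,X_N$ be independent points of $\Omega$ with law $\mu$, and put $\psi_h=h^{-d}\psi(\cdot/h)$ for a nonnegative kernel $\psi$. Gao, Hu, Sun and Zhou [8] study the minimizer of a kernel-weighted least squares functional and its Monte Carlo discretization, which has Shepard's form [16]:

$$
f_{\min}(x)=\frac{\int_\Omega f(y)\psi_h(x-y)\,d\mu(y)}{\int_\Omega\psi_h(x-y)\,d\mu(y)},\qquad
Q_h^rf(x)=\frac{\sum_{j=1}^Nf(X_j)\psi_h(x-X_j)}{\sum_{j=1}^N\psi_h(x-X_j)}.
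$$

They prove an $L^1$ concentration inequality whose exponent $N\epsilon^2$ does not involve $d$. Their mean $L^1$ error bound for Lipschitz targets is $N^{-1/(d+2)}$. These orders are the same for all admissible kernels, including the Gaussian and the compactly supported kernel in their simulations.

In this paper we ask what happens when the absolute value is removed from the $L^1$ error. *How well does the quasi-interpolant reproduce integrals, and does the kernel matter?* For a test function $\phi$ we consider the weak errors

$$
\mathcal E=\int_\Omega\phi\,(Q_h^rf-f)\,dx,\qquad \mathcal E_{\min}=\int_\Omega\phi\,(f_{\min}-f)\,dx .
$$

For $\phi=1$, $\mathcal E$ is the error of a cubature rule with nonnegative weights. These weights also occur as particle volumes in meshless hydrodynamics [7].

By Bakhvalov's theorem [1], no randomized method using $N$ function values has error of smaller order than $N^{-1/2-s/d}$ on the unit ball of $C^s$. For a fixed set of nodes, the worst-case error is at least of order $N^{-s/d}$. Both lower bounds hold already for functions supported in a fixed cube. Krieg, Novak and Sonnleitner [12] attain the randomized order with independent uniform nodes, by an algorithm based on local polynomial reproduction. Positive rules on random nodes are constructed by other means in [9, 14].

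The known bounds for simple local reweighting are weaker. The kernel-based rule of Delyon and Portier [4] has a bound that is at best $N^{-1/2-2/(d+4)}$ on $C^2$. Leluc, Portier, Segers and Zhuman [13] reach the optimal order for $s\le1$ with nearest neighbors, and ask about smoother integrands. Viel, Truquet and Yamane [17] obtain second-order bias bounds for nearest neighbor matching under Lipschitz densities. We know of no earlier result in which the weak order of $Q_h^r$ distinguishes between even, rapidly decreasing, nonnegative kernels.

As in [8], the analysis has two phases. Phase I is deterministic. If $\rho$ is the density of $\mu$ and $\omega_\rho$ is its modulus of continuity, Theorem 3.1 gives

$$
|\mathcal E_{\min}|\lesssim h^2+h\,\omega_\rho(h)^3 .
$$

The cubic term can be dropped for all densities if and only if $\psi$ is Gaussian.

Phase II is stochastic. For $\rho\in C^1$, away from the boundary, Theorem 3.3 gives

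$$
\operatorname{Var}\mathcal E=\frac{h^4}{N}\big(A_1+o(1)\big)+\frac{h^2}{N(Nh^d)^2}\big(A_3+o(1)\big)
$$

as $h\to0$ and $Nh^d\to\infty$. Both constants are explicit, and $A_3$ vanishes for all targets only if $\psi$ is Gaussian. Theorems 3.2 and 3.4 cover bounded $Nh^d$ as well. For uniform $\mu$ and every nonzero $f\in C^2$ supported inside $\Omega$, they lead to our main conclusion (Theorem 3.5):

$$
\inf_{N^{-1/d}\le h\le h_0}\Big(\mathbb E\Big|\int_\Omega Q_h^rf-\int_\Omega f\Big|^2\Big)^{1/2}\quad
\begin{cases}\lesssim N^{-\frac12-\frac2d}&\text{if $\psi$ is Gaussian},\\[2pt] \asymp N^{-\frac12-\frac2{d+1}}&\text{otherwise.}\end{cases}
$$

Thus an operator that reproduces only constants yields an optimal Monte Carlo rule on $C^2$, but only with a Gaussian kernel. The range $h\ge N^{-1/d}$ is the one in which the estimates of [8] are informative. Some lower restriction on $h$ is necessary, because as $h\to0$ many kernels degenerate to the same nearest neighbor rule as the Gaussian.

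Several ingredients come from earlier work. The gradient form of the Gaussian mean shift is classical; see Cheng [2]. For Voronoi cells, the corresponding cancellation appears in the physics literature [6], and related variance suppression is studied in [11]. Our three-point criterion is a form of the Kagan–Linnik–Rao characterization of the normal law [10]. The expansion of a random denominator into degenerate $U$-statistics follows [4]. The exponent $1/3$ arises from a cubic remainder, much as in [3].

The paper is organized as follows. Section 2 collects assumptions and auxiliary results. Section 3 states and proves the main results. Section 4 gives examples.

## 2. Mathematical preliminaries

Throughout, $f\in C^2(\Omega)$ and $\phi\in C^1(\Omega)$ unless stated otherwise, $0<h\le1$, and $N\ge8$. We put

$$
\ell=\max\{h,N^{-1/d}\},\qquad \lambda=N\ell^d\ge1,\qquad \langle z\rangle=1+|z| .
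$$

For a random variable $F$ we write $\|F\|_q=(\mathbb E|F|^q)^{1/q}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $N$, $h$ and the points of $\Omega$ involved. The modulus of continuity $\omega_\rho(t)=\sup_{|x-y|\le t}|\rho(x)-\rho(y)|$ satisfies $\omega_\rho(at)\le(1+a)\omega_\rho(t)$.

**Assumption 1.**

1. The measure $\mu$ has a density $\rho$ that is bounded above and below on $\Omega$ by positive constants.
2. The kernel $\psi$ is continuous, nonnegative and even, with $\psi(0)>0$ and $\int\psi=1$. There are $R_0>1$ and $0<\sigma<1$ such that, for every $M$,
$$
\psi(z)\le C_M|z|^{-M}\psi(z')\qquad\text{whenever }|z|\ge R_0,\ |z'|\le|z|^\sigma. \tag{2.1}
$$

Part (1) follows from the assumptions of [8]. Condition (2.1) holds for all compactly supported kernels, all Gaussians, and all kernels $c\,e^{-|z|^a}$ with $a>0$. It implies that $\psi$ decays faster than any power. The class is invariant under dilation, so $N^{-1/d}$ may be replaced by any fixed multiple of it in our bandwidth conditions.

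Convexity gives $\mu(B(x,r))\gtrsim r^d$ for $x\in\Omega$ and $r\le1+\operatorname{diam}\Omega$. Consequently

$$
\rho_h(x):=\int_\Omega\psi_h(x-y)\,d\mu(y)\asymp1,\qquad x\in\Omega .
$$

Let $Z,Z_1,Z_2,Z_3$ be independent with density $\psi$, and let $\Sigma=\mathbb E ZZ^T$. We call $\psi$ *Gaussian* if it is the density of $N(0,\Sigma)$. Evenness gives $\mathbb EZ=0$, and the substitution $z\mapsto-z-u$ gives

$$
\int(2z+u)\psi(z)\psi(z+u)\,dz=0\qquad(u\in\mathbb R^d). \tag{2.2}
$$

The three-point analogue of this integral and its Gram matrix are

$$
\kappa(u,v)=\int(3z+u+v)\psi(z)\psi(z+u)\psi(z+v)\,dz,\qquad K=\iint\kappa\,\kappa^T\,du\,dv .
$$

The function $\kappa$ is continuous and rapidly decreasing. The next lemma is the version of [10] that we need.

**Lemma 2.1.** *The following are equivalent:*

(a) *$\psi$ is Gaussian;*

(b) *$K=0$;*

(c) *$\Gamma(\xi_1,\xi_2,\xi_3):=\mathbb E\big[(Z_1+Z_2+Z_3)e^{i\sum_j\xi_j\cdot Z_j}\big]$ vanishes whenever $\xi_1+\xi_2+\xi_3=0$.*

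*Proof.* We have $\Gamma(-\xi-\xi',\xi,\xi')=\iint\kappa(u,v)e^{i(\xi\cdot u+\xi'\cdot v)}du\,dv$, so (b) and (c) are equivalent. The Fourier transform $\hat\psi$ is real, even and smooth, and

$$
i\Gamma=\nabla\hat\psi(\xi_1)\hat\psi(\xi_2)\hat\psi(\xi_3)+\hat\psi(\xi_1)\nabla\hat\psi(\xi_2)\hat\psi(\xi_3)+\hat\psi(\xi_1)\hat\psi(\xi_2)\nabla\hat\psi(\xi_3).
$$

Hence (a) implies (c).

Assume (c), and consider the largest open ball about $0$ on which $\hat\psi>0$. There the odd map $L=\nabla\log\hat\psi$ satisfies $L(\xi+\xi')=L(\xi)+L(\xi')$ for small $\xi'$. Differentiating in $\xi'$ gives $DL(\xi)=DL(0)=-\Sigma$. Thus $\hat\psi(\xi)=e^{-\xi^T\Sigma\xi/2}$ on the ball. This function has no zeros, so the ball is all of $\mathbb R^d$. ∎

For a finite set $\mathcal A\subset\Omega$, let $Q_{\mathcal A}$ be the quasi-interpolant with centers $\mathcal A$. Thus $Q_h^r=Q_{\mathcal X_N}$, where $\mathcal X_n=\{X_1,\dots,X_n\}$. If the denominator vanishes at $x$, we define $Q_{\mathcal A}f(x)$ as the value of $f$ at the nearest center, breaking ties lexicographically.

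Write $D_yF(\mathcal A)=F(\mathcal A\cup\{y\})-F(\mathcal A)$. Let $w(x;y,\mathcal A)\in[0,1]$ be the weight of $f(y)$ in $Q_{\mathcal A\cup\{y\}}f(x)$. In all cases,

$$
D_yQ_{\mathcal A}f(x)=w(x;y,\mathcal A)\,\big(f(y)-Q_{\mathcal A}f(x)\big). \tag{2.3}
$$

We also put $s_k(x;\mathcal A)=Q_{\mathcal A}[\,|\cdot-x|^k](x)$.

**Lemma 2.2.** *Suppose that $h\ge N^{-1/d}$ or that $\psi$ is Gaussian. Let $\mathcal Y\subset\mathcal X$ be sets of independent points with law $\mu$, with deterministic index sets and $N/4\le\#\mathcal Y\le\#\mathcal X\lesssim N$. Fix $q\ge1$ and $k,M\ge0$, and let $x,y\in\Omega$.*

(i) *There is a function $\bar w(x,y)$ of $\mathcal Y$ such that $w(x;y,\mathcal A)\le\bar w(x,y)$ for all $\mathcal A\supset\mathcal Y$, and*
$$
\|\bar w(x,y)\|_q\lesssim\lambda^{-1}\langle(x-y)/\ell\rangle^{-M}.
$$

(ii) *The variable $\bar s_k(x)=\max_{\mathcal Y\subset\mathcal A\subset\mathcal X}s_k(x;\mathcal A)$ satisfies $\|\bar s_k(x)\|_q\lesssim\ell^k$.*

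*Proof.* We prove (i) assuming only $\#\mathcal Y\ge N/8$. Put $z=(x-y)/\ell$. For $|z|\ge R_0$, let $\mathcal G'$ be the event that $\mathcal Y$ contains a point $x-\ell z'$ with $|z'|\le|z|^\sigma$. Its complement has probability at most $\exp(-c\lambda|z|^{\sigma d})$.

On $\mathcal G'$ we have $w\le C_M|z|^{-M}$. If $\ell=h$ and $\psi(z)>0$, this follows from (2.1). If $\psi(z)=0$, then $w=0$ because $y$ is not the nearest center. If $\psi$ is Gaussian and $h<\ell$, then

$$
w\le\min\big\{1,(\psi(z)/\psi(z'))^{\ell^2/h^2}\big\}\le\psi(z)/\psi(z'),
$$

and (2.1) applies again. Together with $w\le1$, this gives a majorant $w_0$ with $\|w_0\|_{2q}\lesssim\langle z\rangle^{-M}$. That proves (i) when $h<\ell$, since then $\lambda=1$.

Now let $\ell=h$. Choose $r_0\le1$ with $\psi\ge\psi(0)/2$ on $B(0,r_0)$. By the Chernoff bound, outside an event of probability $e^{-c\lambda}$ the set $\mathcal Y$ has at least $c\lambda$ points in $B(x,r_0h)$. In that case $w\lesssim\psi(z)/\lambda$. On the exceptional event we use $w_0$, which contributes at most $\|w_0\|_{2q}e^{-c\lambda/(2q)}$ to the $q$-norm. This proves (i).

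For (ii), Jensen's inequality gives

$$
\bar s_k(x)^q\le\bar s_{kq}(x)\le\sum_{X\in\mathcal X}\bar w_X(x,X)\,|X-x|^{kq},
$$

where $\bar w_X$ is the majorant built from $\mathcal Y\setminus\{X\}$. Condition on $X$ and apply (i). The expectation of the sum is then $\lesssim N\lambda^{-1}\ell^{d+kq}=\ell^{kq}$. ∎

We close this section with standard consequences of Hoeffding's decomposition; see [5]. Let $F$ be a symmetric square-integrable function of $X_1,\dots,X_N$, and let $v_k$ be the variance of its component of order $k$. Let $\mathbb E_i$ denote integration in the $i$th variable, and put $\Delta_i=I-\mathbb E_i$. Then $\operatorname{Var}F=\sum_kv_k$, and

$$
S_1:=N\|\Delta_NF\|_2^2=\sum_kkv_k,\qquad S_2:=N(N-1)\|\Delta_{N-1}\Delta_NF\|_2^2=\sum_kk(k-1)v_k .
$$

Hence, for any $F'$ that does not depend on $X_N$,

$$
\frac{S_1^2}{S_1+S_2}\le\operatorname{Var}F\le S_1\le N\|F-F'\|_2^2 . \tag{2.4}
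$$

The upper bound is the Efron–Stein inequality. The lower bound follows from Cauchy–Schwarz and is the analogue of the reverse Poincaré inequality of Schulte and Trapp [15].

For $H\in L^2(\mu^{\otimes r})$, put $\Pi H=\Delta_1\cdots\Delta_rH$. Let $\mathcal U(H)$ be the sum of $\Pi H(X_{i_1},\dots,X_{i_r})$ over all tuples of distinct indices. Sums of different orders are orthogonal, and

$$
\|\mathcal U(H)\|_2^2\le r!\,N^r\|H\|_2^2,\qquad \|\mathcal U(H)\|_2^2=\frac{r!\,N!}{(N-r)!}\|\Pi H\|_2^2\quad\text{for symmetric }H. \tag{2.5}
$$

## 3. The main results

We treat the convolution first and its discretization second. In both steps we expand the first-order error in the local fluctuations of the density of the centers. Evenness removes the linear term, and (2.2) removes the quadratic term. The cubic term survives unless the kernel is Gaussian.

### 3.1. Weak approximation via convolution

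**Theorem 3.1.** *Under Assumption 1 the following statements hold.*

(i) *$|\mathcal E_{\min}|\lesssim h^2+h\,\omega_\rho(h)^3$. In particular, $\mathcal E_{\min}=O(h^2)$ if $\rho$ is Hölder continuous of order $1/3$.*

(ii) *If $\psi$ is Gaussian, then $|\mathcal E_{\min}|\lesssim h^2$, with no continuity assumption on $\rho$.*

(iii) *If $\psi$ is not Gaussian and $0<\gamma<1/3$, there are a positive density $\rho$, Hölder continuous of order $\gamma$, and a linear function $f$ such that*
$$
\limsup_{h\to0}\,h^{-1-3\gamma}\int_\Omega(f_{\min}-f)\,dx>0 .
$$

*Proof.* Put $g=\phi\nabla f$ and $m(x)=\rho_h(x)^{-1}\int_\Omega(y-x)\psi_h(x-y)\,d\mu(y)$. Taylor's formula gives

$$
\mathcal E_{\min}=\int_\Omega g\cdot m\,dx+O(h^2).
$$

If $\psi$ is Gaussian, then $m=h^2\Sigma\nabla\log\rho_h$. Since $\log\rho_h$ is bounded, the divergence theorem proves (ii).

For the other parts, extend $\rho$ to $\mathbb R^d$ with positive upper and lower bounds, and set

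$$
\tilde m(x)=\frac{\mathbb E[Z\rho(x+hZ)]}{\mathbb E[\rho(x+hZ)]}.
$$

Then $|m-h\tilde m|\lesssim h\,\mathbb E[\langle Z\rangle\mathbf 1_{x+hZ\notin\Omega}]$. The set $\{x\in\Omega:x+v\notin\Omega\}$ has volume $O(|v|)$, so

$$
\mathcal E_{\min}=h\int_\Omega g\cdot\tilde m\,dx+O(h^2). \tag{3.1}
$$

To prove (i), extend $\rho$ by composing it with the metric projection onto $\Omega$. This does not increase $\omega:=\omega_\rho(h)$. Put $\theta=\log\rho$, $\theta_j=\theta(x+hZ_j)$ and $\vartheta=\theta_1-\mathbb E\theta_1$. The variable $\vartheta$ is bounded and centered, and $|\vartheta|\lesssim\langle Z_1\rangle\omega$. Therefore

$$
\tilde m(x)=\frac{\mathbb E[Z_1e^\vartheta]}{\mathbb Ee^\vartheta}=\mathbb E[Z_1\theta_1]+\tfrac12\mathbb E[Z_1\vartheta^2]+O(\omega^3). \tag{3.2}
$$

Let $W=(Z_1+Z_2)/2$ and $W'=(Z_1-Z_2)/2$. By independence and symmetry,

$$
\mathbb E[Z_1\vartheta^2]=\mathbb E[Z_1(\theta_1-\theta_2)^2]=\mathbb E[W F_{W'}(x+hW)],
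$$

where $F_{W'}(x)=(\theta(x+hW')-\theta(x-hW'))^2$.

Translation by $v$ changes $g\mathbf 1_\Omega$ by $O(|v|)$ in $L^1$. Hence, for every bounded $F$,

$$
\Big|\int_\Omega g(x)\,[F(x+v)-F(x)]\,dx\Big|\lesssim|v|\,\|F\|_\infty .
$$

After integration against $g$, the two expectations in (3.2) may therefore be replaced by $\mathbb E[Z_1]\theta(x)$ and $\mathbb E[WF_{W'}(x)]$, at a cost $O(h)$. Both replacements vanish, the second because (2.2) says $\mathbb E[W\mid W']=0$. Now (3.1) gives (i).

To prove (iii), let $P=\sum_\xi c_\xi e^{i\xi\cdot x}$ be a real trigonometric polynomial with arbitrary real frequencies. Put $P_0(x)=\mathbb EP(x+Z)$ and $P_1(x)=\mathbb E[ZP(x+Z)]$, and let $\mathcal M$ denote the constant coefficient. Since $\nabla\hat\psi$ is odd,

$$
\mathcal M(P_1)=0,\qquad \mathcal M(P_1P_0)=-i\sum_\xi c_\xi c_{-\xi}\hat\psi(\xi)\nabla\hat\psi(\xi)=0 .
$$

Consider the cubic form $\tau(P)=\mathcal M(P_1P_0^2)$. Its symmetric complex trilinear extension equals $\Gamma/3$ at three exponentials whose frequencies sum to zero. By Lemma 2.1 and polarization, there is a real $P$ with $\tau:=\tau(P)\ne0$. We scale it so that $\|P\|_\infty\le1/2$.

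Choose $h_k\downarrow0$ so fast that $h_{k+1}\le h_k/2$ and

$$
\sum_kh_k^\gamma\le1,\qquad \sum_{j>k}h_j^\gamma\le h_k,\qquad L_kh_k^{1-3\gamma}\to0,\quad\text{where }L_k=1+\sum_{j<k}h_j^{\gamma-1}.
$$

Let $\rho$ be proportional to $1+\sum_kh_k^\gamma P(x/h_k)$. This lacunary series takes values in $[1/2,3/2]$ and is Hölder continuous of order $\gamma$. Let $p_k=1+\sum_{j<k}h_j^\gamma P(\cdot/h_j)$, so that $|\nabla p_k|\lesssim L_k$. For $h=h_k$ and $\varepsilon=h^\gamma$, we obtain

$$
\tilde m=\frac{\varepsilon P_1}{p_k+\varepsilon P_0}+O(L_kh)
=\frac{\varepsilon P_1}{p_k}-\frac{\varepsilon^2P_1P_0}{p_k^2}+\frac{\varepsilon^3P_1P_0^2}{p_k^3}+O(\varepsilon^4+L_kh),
$$

where $P_0$ and $P_1$ are evaluated at $x/h$. By one integration by parts, each nonzero frequency contributes $O(L_kh)$ to the integral over $\Omega$. With $f(x)=\tau\cdot x$ and $\phi=1$, formula (3.1) becomes

$$
\mathcal E_{\min}=h^{1+3\gamma}\Big(|\tau|^2\int_\Omega p_k^{-3}dx+o(1)\Big).
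$$

This proves (iii). ∎

The density in (iii) is an absolutely convergent trigonometric series. After multiplication by a smooth cutoff it has an integrable Fourier transform, so it also satisfies the hypotheses of [8].

### 3.2. Integration of the stochastic quasi-interpolant

We begin with the Gaussian kernel, for which no lower bound on $h$ is needed.

**Theorem 3.2.** *Let $\psi$ be Gaussian and $0<h\le1$.*

(i) *$\mathbb E\sup|\mathcal E|\lesssim\ell^2$, where the supremum is over $\|f\|_{C^2}\le1$ and $\|\phi\|_{C^1}\le1$.*

(ii) *If $\phi\nabla f=0$ on $\partial\Omega$, then $\operatorname{Var}\mathcal E\lesssim N^{-1}\ell^4\|f\|_{C^2}^2\|\phi\|_{C^1}^2$.*

*Proof.* We may assume that both norms are at most $1$. Let $\mathrm{id}(x)=x$ and

$$
V(x)=h^2\log\Big(\lambda^{-1}\sum_j\psi\big((x-X_j)/h\big)\Big).
$$

Then $Q_h^r\mathrm{id}(x)-x=\Sigma\nabla V(x)$. Taylor's formula and the divergence theorem give

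$$
\sup|\mathcal E|\lesssim\int_\Omega\big(|V|+s_2(x;\mathcal X_N)\big)\,dx+\int_{\partial\Omega}|V| .
$$

From $\log t\le t$ we get $\mathbb EV_+\lesssim h^2$. Outside an event of probability $e^{-c\lambda}$, the ball $B(x,\ell)$ contains at least $c\lambda$ centers, and then $V\ge-C\ell^2$. In every case the nearest center has squared distance at most $s_2$ from $x$, so

$$
V\ge-C(h^2+s_2)-h^2\log\lambda .
$$

By Lemma 2.2(ii), $\mathbb E|V(x)|\lesssim\ell^2$ for every $x\in\Omega$. This proves (i).

For (ii), let $\mathcal A=\mathcal X_{N-1}$, fix $y\in\Omega$, and put

$$
t(x)=\frac{\psi_h(x-y)}{\sum_{a\in\mathcal A}\psi_h(x-a)},\qquad V_y=h^2\log(1+t).
$$

Then $w=t/(1+t)$ and $\Sigma\nabla V_y=w\,(y-Q_{\mathcal A}\mathrm{id})$. By (2.3), Taylor's formula and the boundary condition,

$$
D_y\mathcal E(\mathcal A)=-\int_\Omega\operatorname{div}(\phi\Sigma\nabla f)\,V_y\,dx+O\Big(\int_\Omega w\,\big(|y-x|^2+s_2(x;\mathcal A)\big)\,dx\Big).
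$$

The inequality $\log(1+t)\le t$ is equivalent to $\log(1+t)\le w\,(1+\log(1+t))$. Keeping only the nearest center in the denominator of $t$ gives $t\le\exp(Cs_2/h^2)$. Hence $0\le V_y\lesssim w\,(h^2+s_2)$. Lemma 2.2 and Hölder's inequality now give

$$
\|D_y\mathcal E(\mathcal A)\|_2\lesssim\int_\Omega\lambda^{-1}\ell^2\langle(x-y)/\ell\rangle^{-d-1}dx\lesssim\ell^2/N .
$$

The result follows from (2.4). ∎

For $h\le N^{-1/d}$, part (i) gives the optimal worst-case order $N^{-2/d}$, although the density may be unknown and discontinuous. Taking $\Sigma=I$ and letting $h\to0$ shows that both parts also hold for nearest neighbor interpolation.

We turn to general kernels and define

$$
A_1=\int_\Omega\frac{\big(\operatorname{div}(\phi\Sigma\nabla f)\big)^2}{\rho}\,dx,\qquad
A_3=\frac23\int_\Omega\frac{\phi^2}{\rho^3}\,\nabla f^TK\nabla f\,dx .
$$

**Theorem 3.3.** *Let $\rho\in C^1(\Omega)$, and let $\phi$ or $f$ have compact support in the interior of $\Omega$. As $h\to0$ and $\lambda=Nh^d\to\infty$, at arbitrary relative speeds,*

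$$
\operatorname{Var}\mathcal E=\frac{h^4}N\big(A_1+o(1)\big)+\frac{h^2}{N\lambda^2}\big(A_3+o(1)\big).
$$

*Proof.* Call a random variable *negligible* if its variance is $o(h^4/N+h^2/(N\lambda^2))$. Adding such a variable does not affect the assertion. Fix a large $M$ and put $\Psi_h(x)=h^{-d}\langle x/h\rangle^{-M}$. Then $\int\Psi_h\lesssim1$, $\int\Psi_h^2\lesssim h^{-d}$ and $\Psi_h*\Psi_h\lesssim\Psi_h$.

*Step 1: reduction and expansion.* Suppose that $f$ has compact support in the interior. Choose a smooth interior cutoff $\zeta$ equal to $1$ near that support. For $x\in\operatorname{supp}(1-\zeta)$ we have $|f(y)|\lesssim|x-y|^3$. By (2.3), Lemma 2.2 and (2.4), the variance of $\int(1-\zeta)\phi\,Q_h^rf$ is $O(h^6/N)$. Replacing $\phi$ by $\zeta\phi$ leaves $A_1$ and $A_3$ unchanged. We may therefore assume that $\phi$ has compact support in the interior, and we extend it by zero.

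Put

$$
k_x(y)=\frac{\psi_h(x-y)}{\rho_h(x)},\qquad \alpha_x(y)=(f(y)-f_{\min}(x))k_x(y),\qquad \beta_x(y)=k_x(y)-1 .
$$

Both $\alpha_x$ and $\beta_x$ have $\mu$-mean zero. Moreover, $|\alpha_x(y)|\lesssim h\Psi_h(x-y)$ and $k_x(y)\lesssim\Psi_h(x-y)$.

Let $a(x)$ and $b(x)$ be the sample means of $\alpha_x$ and $\beta_x$, and let $e=Q_h^rf-f_{\min}$. Then $(1+b)e=a$, also where the denominator vanishes. Iterating $e=a-be$ gives

$$
\mathcal E-\mathcal E_{\min}=\int\phi a-\int\phi ab+\int\phi ab^2-\int\phi b^3e=:T_1-T_2+T_3-T_4 .
$$

For $r=1,2,3$ define the symmetric functions

$$
H_r(y_1,\dots,y_r)=\frac1r\int\phi(x)\sum_{i=1}^r\big(f(y_i)-f_{\min}(x)\big)\prod_{j=1}^rk_x(y_j)\,dx .
$$

Uniformly on $\operatorname{supp}\phi$, Taylor's formula gives

$$
\rho_h=\rho+o(h),\qquad f_{\min}=f+h^2\eta+o(h^2),\qquad \eta=\tfrac12\operatorname{tr}(\Sigma D^2f)+\nabla f\cdot\Sigma\nabla\log\rho .
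$$

The fields $g_r=\phi\rho^{-r}\nabla f$ are Lipschitz on $\mathbb R^d$. Hence, for all $x\in\mathbb R^d$,

$$
\frac{\phi(x)\,(f(y_i)-f_{\min}(x))}{\rho_h(x)^r}=g_r(y_1)\cdot(y_i-x)+O\Big(h^2\prod_{j=1}^r\langle(y_j-x)/h\rangle^2\Big), \tag{3.3}
$$

where the left side is zero off $\operatorname{supp}\phi$.

*Step 2: the linear term.* We have $T_1=N^{-1}\sum_jH_1(X_j)$. Put $\varphi=\phi/\rho$ and substitute $x=y-hz$. Uniformly in $y$,

$$
\begin{aligned}
H_1(y)&=\mathbb E\Big[(\varphi-h\nabla\varphi\cdot Z)\big(h\nabla f\cdot Z-\tfrac12h^2Z^TD^2f\,Z-h^2\eta\big)\Big]+o(h^2)\\
&=-h^2\rho^{-1}\operatorname{div}(\phi\Sigma\nabla f)+o(h^2),
\end{aligned}
$$

with all coefficients evaluated at $y$. Since $H_1$ is centered, $\operatorname{Var}T_1=N^{-1}h^4(A_1+o(1))$.

*Step 3: the quadratic term.* Separating equal and distinct indices gives

$$
T_2=N^{-2}\,\mathcal U(H_2)+N^{-2}\sum_j\big(H_2(X_j,X_j)-H_1(X_j)\big).
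$$

Insert (3.3) into $H_2$. The leading term vanishes by (2.2), so $|H_2(y,y')|\lesssim h^2\Psi_h(y-y')$. By (2.5), the two parts of $T_2$ have variances $O(h^4/(N\lambda))$ and $O(h^4/(N\lambda^2))$. Thus $T_2$ is negligible.

*Step 4: the cubic term.* The terms of $T_3$ with three distinct indices sum to $N^{-3}\mathcal U(H_3)$. By (3.3),

$$
H_3(y,y+hu,y+hv)=\tfrac13h^{1-2d}\Big(g_3(y)\cdot\kappa(u,v)+O\big(h\langle u\rangle^{-M}\langle v\rangle^{-M}\big)\Big).
$$

Dominated convergence gives $\|H_3\|_2^2=h^{2-2d}(A_3/6+o(1))$. We also have $|\mathbb E_3H_3|\lesssim h\Psi_h(y_1-y_2)$, and so

$$
\|H_3-\Pi H_3\|_2^2\le9\|\mathbb E_3H_3\|_2^2\lesssim h^{2-d}=o(h^{2-2d}).
$$

By (2.5),

$$
\operatorname{Var}\big(N^{-3}\mathcal U(H_3)\big)=\frac{h^2}{N\lambda^2}\big(A_3+o(1)\big).
$$

This variable is orthogonal to $T_1$.

The terms with exactly two distinct indices sum to $N^{-3}\sum_{i\ne j}J(X_i,X_j)$, where

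$$
J(y,y')=\int\phi\,\big[\alpha_x(y)\beta_x(y')^2+2\beta_x(y)\alpha_x(y')\beta_x(y')\big]\,dx .
$$

The function $J$ is centered in $y$. With $\bar J(y)=\int J(y,y')\,d\mu(y')$, the sum therefore equals

$$
N^{-3}\mathcal U(J)+N^{-3}(N-1)\sum_i\bar J(X_i).
$$

Since $|J|\lesssim h^{1-d}(\Psi_h(y-y')+1)$, the first part has variance $O(h^2/(N\lambda^3))$. For the second part, use $\int z\psi(z)^2dz=0$ to obtain, on $\operatorname{supp}\phi$,

$$
\int\alpha_x\beta_x\,d\mu=O(h^{2-d}),\qquad \int\beta_x^2\,d\mu=\frac{h^{-d}}{\rho(x)}\int\psi^2+O(h^{1-d}).
$$

Step 2, with $\phi/\rho$ in place of $\phi$, shows that $\int\phi\rho^{-1}\alpha_x(y)\,dx=O(h^2)$. Hence $\bar J=O(h^{2-d})$, and the second part has variance $O(h^4/(N\lambda^2))$.

Finally, $\int\phi\,\alpha_x(y)\beta_x(y)^2dx=O(h^{1-2d})$. The terms with three equal indices therefore have variance $O(h^2/(N\lambda^4))$. So all terms with a repeated index are negligible.

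*Step 5: the remainder.* Put $b'=N^{-1}\sum_{j<N}\beta_x(X_j)$ and $e'=Q_{\mathcal X_{N-1}}f-f_{\min}$. For every fixed $q$, Bernstein's inequality gives $\|b\|_q\lesssim\lambda^{-1/2}$ and $\|a\|_q\lesssim h\lambda^{-1/2}$, and likewise for $N-1$ points. Lemma 2.2(ii) gives $\|e'\|_{2q}\lesssim h$. The identity $e=a-be$, applied to $N-1$ points, improves this to $\|e'\|_q\lesssim h\lambda^{-1/2}$.

Now condition on $X_N=y$. By (2.3) and Lemma 2.2,

$$
|b-b'|\lesssim\frac{\Psi_h(x-y)+1}N\lesssim\frac1\lambda,\qquad \|e-e'\|_q\lesssim\frac{h\,\Psi_h(x-y)}N .
$$

Write $b^3e-b'^3e'=b^3(e-e')+(b^3-b'^3)e'$ and apply Hölder's inequality. This gives

$$
\|b^3e-b'^3e'\|_2\lesssim h\lambda^{-3/2}\,\frac{\Psi_h(x-y)+1}N .
$$

Integrating in $x$ and using (2.4), we get $\operatorname{Var}T_4\lesssim h^2/(N\lambda^3)$. Thus $T_4$ is negligible, and the theorem follows. ∎

The expansion does not apply when $Nh^d$ stays bounded, which is where the Gaussian kernel attains its best order. We must exclude a similar cancellation for other kernels in that range. We do so by comparing a dense cluster of the given sample with a typical part of a larger sample.

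**Theorem 3.4.** *Under the hypotheses of Theorem 3.3, suppose that $A_1>0$ and $A_3>0$. Then there is $h_0>0$ such that*

$$
\operatorname{Var}\mathcal E\asymp\frac{h^4}N+\frac{h^2}{N\lambda^2}\qquad\text{whenever }N^{-1/d}\le h\le h_0 .
$$

*Proof.* By Theorem 3.3, there is $\Lambda>1$ such that the assertion holds for $\lambda\ge\Lambda$ and small $h$. Let $1\le\lambda<\Lambda$. We must show that $\operatorname{Var}\mathcal E\asymp h^{d+2}$, with constants that may depend on $\Lambda$. Put $N'=\lceil\Lambda h^{-d}\rceil$, so that $N<N'\lesssim N$, and let $\mathcal Y=\mathcal X_{\lfloor N/2\rfloor}$.

*Step 1: first and second differences.* Let $\mathcal X\supset\mathcal Y$ be as in Lemma 2.2, and take maxima over $\mathcal Y\subset\mathcal A\subset\mathcal X$. For fixed $y,y'\in\Omega$ we claim that

$$
\big\|\max_{\mathcal A}|D_y\mathcal E(\mathcal A)|\big\|_4\lesssim h^{d+1},\qquad
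\big\|\max_{\mathcal A}|D_{y'}D_y\mathcal E(\mathcal A)|\big\|_2\lesssim h^{d+1}\Big\langle\frac{y-y'}h\Big\rangle^{-d-1}. \tag{3.4}
$$

The first bound follows from (2.3) and Lemma 2.2. For the second, apply (2.3) to $\mathcal A$ and to $\mathcal A\cup\{y'\}$ to get

$$
|D_{y'}D_yQ_{\mathcal A}f(x)|\lesssim\bar w(x,y)\big(|x-y|+|x-y'|+\bar s_1(x)\big).
$$

The left side is symmetric in $y$ and $y'$, so we may use whichever of them is farther from $x$. Its maximum over $\mathcal A$ then has $2$-norm at most $Ch\langle\max(|x-y|,|x-y'|)/h\rangle^{-2d-2}$. Integration in $x$ proves (3.4).

For $F=\mathcal E$, these bounds give $S_1\lesssim h^{d+2}$ and $S_2\lesssim N^2h^{2d+2}h^d\lesssim h^{d+2}$. By (2.4), it remains to prove $S_1\gtrsim h^{d+2}$.

*Step 2: the larger sample.* Let $Y,Y'$ be two further independent points with law $\mu$, and put

$$
\delta(\mathcal A)=D_Y\mathcal E(\mathcal A)-D_{Y'}\mathcal E(\mathcal A).
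$$

Then $S_1=\frac N2\|\delta(\mathcal X_{N-1})\|_2^2$. The theorem is already known for $N'$ points, so (2.4) gives $\|\delta(\mathcal X_{N'-1})\|_2\gtrsim h^{d+1}$. By (3.4) and the inequality $\|\delta\|_2^3\le\|\delta\|_1\|\delta\|_4^2$, there is $c_1>0$ with

$$
\mathbb E|\delta(\mathcal X_{N'-1})|\ge c_1h^{d+1}. \tag{3.5}
$$

*Step 3: removing distant points.* Let $L$ and $k_0$ be large constants, chosen below. Put $\mathcal O=B(Y,Lh)\cup B(Y',Lh)$, and let $\nu$ be the number of points of $\mathcal X_{N'-1}$ in $\mathcal O$. Take $h$ so small that $k_0\le N/2-1$.

On the event $\{\nu\le k_0\}$, let $\mathcal B$ consist of those $\nu$ points and the first $N-1-\nu$ sample points outside $\mathcal O$. Then $\mathcal Y\subset\mathcal B\subset\mathcal X_{N'-1}$. Restoring the omitted points one at a time gives

$$
|\delta(\mathcal X_{N'-1})-\delta(\mathcal B)|\le\sum_{N/2<j<N'}\mathbf 1_{X_j\notin\mathcal O}\max_{\mathcal A}\big(|D_{X_j}D_Y\mathcal E(\mathcal A)|+|D_{X_j}D_{Y'}\mathcal E(\mathcal A)|\big),
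$$

where $\mathcal Y\subset\mathcal A\subset\mathcal X_{N'-1}\setminus\{X_j\}$. Condition on $Y,Y',X_j$ and apply (3.4). The expectation of the sum is

$$
\lesssim N'h^{d+1}\int_{|u|\ge Lh}\langle u/h\rangle^{-d-1}du\lesssim h^{d+1}/L .
$$

Also $\mathbb E\nu\lesssim L^d$, so the event $\{\nu>k_0\}$ contributes at most $Ch^{d+1}(L^d/k_0)^{1/2}$ to (3.5). Choosing first $L$ and then $k_0$, independently of $h$ and $N$, we obtain

$$
\mathbb E\big[|\delta(\mathcal B)|\mathbf 1_{\nu\le k_0}\big]\ge\tfrac12c_1h^{d+1}.
$$

*Step 4: comparison of laws.* Condition on $Y$ and $Y'$. Given $\nu=k$, the set $\mathcal B$ consists of independent points, $k$ with law $\mu(\cdot\mid\mathcal O)$ and $N-1-k$ with law $\mu(\cdot\mid\mathcal O^c)$. This is also the law of $\mathcal X_{N-1}$ given that it has $k$ points in $\mathcal O$.

For small $h$ we have $N\mu(\mathcal O)\asymp L^d$ and $\mu(\mathcal O)\le1/2$. The latter conditioning event therefore has probability at least some $c_2>0$, uniformly in $Y,Y'$ and $k\le k_0$. Consequently

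$$
\mathbb E|\delta(\mathcal X_{N-1})|\ge c_2\,\mathbb E\big[|\delta(\mathcal B)|\mathbf 1_{\nu\le k_0}\big]\gtrsim h^{d+1}.
$$

Hence $S_1\gtrsim h^{d+2}$, as required. ∎

We finish with the mean convergence orders of the cubature rule. Put

$$
R(N,h;f)=\Big\|\int_\Omega Q_h^rf\,dx-\int_\Omega f\,dx\Big\|_2 .
$$

For $0<s<2$, $C^s$ denotes the usual Hölder class, understood as the Lipschitz class when $s=1$.

**Theorem 3.5.** *Let $\mu$ be uniform on $\Omega$, and let $f$ be supported in a fixed compact subset of the interior of $\Omega$.*

(i) *If $\psi$ is Gaussian and $f\in C^s$ with $0<s\le2$, then for all large $N$ and all $0<h\le N^{-1/d}$,*
$$
R(N,h;f)\lesssim N^{-\frac12-\frac sd}\|f\|_{C^s}.
$$

(ii) *If $\psi$ is not Gaussian and $0\ne f\in C^2$, there is $h_0>0$ such that, for all large $N$,*
$$
\inf_{N^{-1/d}\le h\le h_0}R(N,h;f)\asymp N^{-\frac12-\frac2{d+1}} .
$$
*This order is attained at $h=N^{-1/(d+1)}$. At $h=N^{-1/d}$ we have $R(N,h;f)\asymp N^{-1/2-1/d}$.*

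*Proof.* We first show that in both cases the bias satisfies

$$
|\mathbb E\mathcal E|\lesssim\ell^M\|f\|_\infty\qquad\text{for every }M. \tag{3.6}
$$

Choose $r>0$ with $\operatorname{dist}(\operatorname{supp}f,\partial\Omega)>2r$. Let $\tilde Qf(x)$ be the quasi-interpolant at $x$ formed from the centers in $B(x,r)$, and let it be $0$ if there are none. The difference $|Q_h^rf(x)-\tilde Qf(x)|$ is at most $2\|f\|_\infty$ times the total weight of the centers outside this ball. That weight is at most $r^{-M}s_M(x;\mathcal X_N)$, whose mean is $O(\ell^M)$ by Lemma 2.2.

If $B(x,r)\subset\Omega$, the law of $(\mathcal X_N-x)\cap B(0,r)$ does not depend on $x$. Hence

$$
\mathbb E\tilde Qf(x)=\int f(x+u)\,d\pi(u)
$$

for a measure $\pi$ on $B(0,r)$ that is independent of $x$ and has mass $1-O(e^{-cN})$. At the other points of $\Omega$ both sides vanish, and the right side vanishes outside $\Omega$. Integration in $x$ proves (3.6).

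For (i), we have $\ell=N^{-1/d}$. Theorem 3.2(ii) and (3.6) give $R\lesssim N^{-1/2}\ell^2\|f\|_{C^2}$. For merely bounded $f$, we combine (2.3), Lemma 2.2(i), (2.4) and (3.6) to get $R\lesssim N^{-1/2}\|f\|_\infty$. For $s<2$, let $f_\ell$ be the convolution of $f$ with an even, compactly supported mollifier of width $\ell$. Then

$$
\|f-f_\ell\|_\infty\lesssim\ell^s\|f\|_{C^s},\qquad \|f_\ell\|_{C^2}\lesssim\ell^{s-2}\|f\|_{C^s}.
$$

Applying the two bounds to $f_\ell$ and $f-f_\ell$ proves (i).

For (ii), we have $A_1>0$ because $\int f\operatorname{div}(\Sigma\nabla f)=-\int\nabla f^T\Sigma\nabla f<0$. By Lemma 2.1, $K$ is a nonzero positive semidefinite matrix. No directional derivative of a nonzero compactly supported function vanishes identically, so $A_3>0$. Theorem 3.4 gives

$$
(\operatorname{Var}\mathcal E)^{1/2}\asymp N^{-1/2}\big(h^2+N^{-1}h^{1-d}\big).
$$

The first term in parentheses increases with $h$, and the second does not increase. Both equal $N^{-2/(d+1)}$ at $h=N^{-1/(d+1)}$. This proves the lower bounds, and (3.6) with large $M$ gives the matching upper bounds. ∎

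## 4. Examples

This section contains exact consequences of the theorems; we report no simulations.

The experiments in [8] use a Gaussian and the kernel $\psi_\beta(x)=(1-|x|)_+^\beta$ in dimensions $1$, $3$ and $11$. After normalization, both satisfy Assumption 1. Table 1 lists the exponents $\delta$ in the cubature error $N^{-\delta}$ for uniform centers and compactly supported $C^2$ targets. The two rows for $\psi_\beta$ are exact for every nonzero target, and the last row is optimal over the class.

*Table 1. Convergence orders of the integrated quasi-interpolant.*

| Kernel and bandwidth | $d=1$ | $d=3$ | $d=11$ |
|---|---|---|---|
| Either kernel, bound implied by the $L^1$ estimate of [8] | $1/3$ | $1/5$ | $1/13$ |
| $\psi_\beta$, $h=N^{-1/d}$ | $3/2$ | $5/6$ | $13/22$ |
| $\psi_\beta$, $h=N^{-1/(d+1)}$ | $3/2$ | $1$ | $2/3$ |
| Gaussian, $h=N^{-1/d}$ | $5/2$ | $7/6$ | $15/22$ |

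The constant $A_3$ can be computed in closed form for the Laplace kernel $\psi(z)=\frac12e^{-|z|}$ on the line. Let $a$ and $b$ be the left and right gaps between the three points $0,u,v$. Splitting the integral that defines $\kappa$ at its three break points gives

$$
\kappa=\frac{e^{-a-b}}{12}\Big(3(b-a)+(4+a+2b)e^{-b}-(4+2a+b)e^{-a}\Big).
$$

Hence $K=6\int_0^\infty\!\int_0^\infty\kappa^2\,da\,db=11/3888$, while $\Sigma=2$. For uniform centers on $[0,1]$ and nonzero $f\in C_c^2(0,1)$, Theorem 3.3 gives

$$
\operatorname{Var}\int_0^1Q_h^rf\,dx\sim\frac{4h^4}N\int_0^1(f'')^2dx+\frac{11}{5832\,N^3}\int_0^1(f')^2dx\qquad(h\to0,\ Nh\to\infty).
$$

The second term does not depend on $h$, so no choice of bandwidth in this range removes it. With a Gaussian kernel and $h=1/N$, the variance is $O(N^{-5})$. The example also shows that $K$ can be small. In high dimensions, where the exponents are close, the gap may therefore become visible only for very large $N$.

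## References

1. N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity **31** (2015), 502–516. Russian original, 1959.
2. Y. Cheng, *Mean shift, mode seeking, and clustering*, IEEE Trans. Pattern Anal. Mach. Intell. **17** (1995), 790–799.
3. P. Constantin, W. E and E. S. Titi, *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Comm. Math. Phys. **165** (1994), 207–209.
4. B. Delyon and F. Portier, *Integral approximation by kernel smoothing*, Bernoulli **22** (2016), 2177–2208.
5. B. Efron and C. Stein, *The jackknife estimate of variance*, Ann. Statist. **9** (1981), 586–596.
6. J. Farago, A. Semenov, S. Frey and J. Baschnagel, *New conserved structural fields for supercooled liquids*, Eur. Phys. J. E **37** (2014).
7. E. Gaburov and K. Nitadori, *Astrophysical weighted particle magnetohydrodynamics*, Mon. Not. R. Astron. Soc. **414** (2011), 129–154.
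8. W. Gao, L. Hu, X. Sun and X. Zhou, *Quasi-interpolation with random sampling centers*, arXiv preprint, December 2025.
9. S. Hayakawa, *Convex-geometric error bounds for positive-weight kernel quadrature*, arXiv:2605.05705.
10. A. M. Kagan, Yu. V. Linnik and C. R. Rao, *On a characterization of the normal law based on a property of the sample average*, Sankhyā Ser. A **27** (1965), 405–406.
11. M. A. Klatt, G. Last, L. Lotz and D. Yogeshwaran, *Invariant transports of stationary random measures: asymptotic variance, hyperuniformity, and examples*, arXiv:2506.05907.
12. D. Krieg, E. Novak and M. Sonnleitner, *Recovery of Sobolev functions restricted to iid sampling*, Math. Comp. **91** (2022); arXiv:2108.02055.
13. R. Leluc, F. Portier, J. Segers and A. Zhuman, *Speeding up Monte Carlo integration: control neighbors for optimal convergence*, arXiv:2305.06151.
14. S. Neumayer, M. Schäfer and T. Ullrich, *Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature*, arXiv:2610.32699.
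15. M. Schulte and V. Trapp, *Lower bounds for variances of Poisson functionals*, Electron. J. Probab. **29** (2024).
16. D. Shepard, *A two-dimensional interpolation function for irregularly-spaced data*, Proc. 23rd ACM National Conference (1968), 517–524.
17. S. Viel, L. Truquet and I. Yamane, *Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity*, arXiv:2504.21633.
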